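\documentclass[11pt]{amsart}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sgn}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title[Sharp bounds for stopping pinned Brownian motion]{Sharp bounds for the optimal stopping of pinned Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Brownian motion on $[0,1]$ starts at $0$ and is pulled back to $0$ by a linear drift with an arbitrary deterministic rate $a(t)\geq0$. We show that the supremum of its optimal stopping value over all rates is $\max_b \varphi(b)/\sqrt{1-\Phi(b)^2}\approx0.4878$. No rate attains it. A sequence of rates approaches it if and only if, in the limit, the process is reset to $0$ at the times $1-q^k$, where $q\approx0.4492$, and moves freely in between. The bound also holds for moving averages with a continuous, convex, nonincreasing kernel with values in $[0,1]$. For nonlinear restoring drifts we find the sharp constant among odd self-similar drifts ($\approx0.4314$) and among sign-symmetric drifts that may depend on the path ($\approx0.5243$).
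\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Let $W$ be a standard Brownian motion with respect to a filtration $\F=(\F_t)_{t\in[0,1]}$. This paper deals with the equation
\begin{equation}\label{E:SDE}
 dX_t=dW_t-a(t)X_t\,dt,\qquad X_0=0,\quad 0\leq t<1.
\end{equation}
The rate $a$ ranges over the class $\A$ of locally integrable functions $a:[0,1)\to[0,\infty)$ with $\int_0^1a(t)\,dt=\infty$. The last condition pins the process: $X_t\to0$ as $t\to1$, and we put $X_1=0$. The value of stopping $X$ is
\[
 V(a)=\sup_{0\leq\tau\leq1}\E X_\tau,
\]
with $\tau$ running through the $\F$-stopping times.

The rate $a(t)=\alpha/(1-t)$ gives the $\alpha$-Brownian bridge, whose value was computed by G\"orgens~\cite{Gor}. It is about $0.369$ for $\alpha=1$ and tends to $1/\sqrt{2\pi}\approx0.399$ as $\alpha\searrow0$. G\"orgens found numerically that it is not monotone in $\alpha$, and traced this to two opposite effects: the drift helps the stopper below $0$ and harms him above $0$. This raises the question of how much mean reversion can be worth at all, and which rate balances the two effects best.

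We answer both questions. With $\varphi$ and $\Phi$ the standard normal density and distribution function, Theorem~\ref{T:1} states that
\begin{equation}\label{E:kappa}
 \sup_{a\in\A}V(a)=\kappa,\qquad\text{where}\quad \kappa=\max_{b\in\R}\frac{\varphi(b)}{\sqrt{1-\Phi(b)^2}}\approx0.4878 .
\end{equation}
Equivalently, $\kappa$ is the best constant in the inequality $\E\,g(\sigma)B_\sigma\leq\kappa\|g\|_{L^2}$ for a Brownian motion $B$, a nonincreasing right-continuous discount function $g\geq0$ and a bounded stopping time $\sigma$. The upper bound extends to a class of Gaussian processes that need not be Markov. Theorem~\ref{T:2} describes all maximizing sequences in~\eqref{E:kappa}. They spend the whole force on complete resets at one particular geometric sequence of times.

Theorem~\ref{T:3} treats nonlinear drifts that point towards $0$. If the drift is odd and has the scale invariance of the $\alpha$-Brownian bridge, the sharp bound is about $0.4314$. So no such drift, linear or not, comes close to $\kappa$. If the drift may depend on the past but treats the two signs alike, the sharp bound is about $0.5243$.

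Bridges serve as models for stocks that are pinned to a strike price at the expiry of options; see~\cite{AL,Gor}. In that setting our results limit the expected gain of a seller without any knowledge of the strength or timing of the pinning force.

The Brownian bridge was treated by Shepp~\cite{She} and by Ekstr\"om and Wanntorp~\cite{EW}. After~\cite{Gor}, further explicit solutions were found in~\cite{DF,HL}, an unknown pinning point or time was studied in~\cite{EV,Glo}, and the stopping boundary of a general Gauss--Markov bridge with regular coefficients was characterized by an integral equation in~\cite{ADG}. These papers solve the problem for a given process. We know of no earlier sharp bound over all rates. Our problem also differs from drift control with discretionary stopping (see~\cite{BGK} and the references there), since $a$ is fixed in advance and cannot react to the path. Related bounds in terms of total variance were given by Dubins and Schwarz~\cite{DS} for maxima of martingales and by Kennedy and Kertz~\cite{KK} for a prophet's advantage. The proofs use the resetting mechanism of Evans and Majumdar~\cite{EM}, P\'olya's decomposition of convex functions~\cite{Pol}, and the martingale method of Beibel and Lerche~\cite{BL}.

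\section{The solution of the extremal problem}\label{S:Sol}

We first embed~\eqref{E:SDE} in a larger family. A measure $m$ on $\{(l,r):0\leq l<r\leq1\}$, regarded as a measure on intervals $(l,r]$, is called \emph{admissible} if
\begin{equation}\label{E:adm}
 m\{(l,r):l<t\leq r\}\leq1\qquad\text{for all }t\in(0,1].
\end{equation}
For such $m$ we define, path by path,
\begin{equation}\label{E:Xm}
 X^m_t=\int\one_{\{l<t\leq r\}}(W_t-W_l)\,m(dl,dr),\qquad 0\leq t\leq1.
\end{equation}
Then $|X^m_t|\leq2W^*$, where $W^*=\max_{t\leq1}|W_t|$.

Given $a\in\A$, take a Poisson process $\Pi$ on $(0,1)$ with intensity $a$, on an auxiliary probability space. It has infinitely many points, which accumulate only at $1$. Call the intervals $(l,r]$ between consecutive points of $\{0\}\cup\Pi$ its \emph{gaps}, and let $m_a$ be the expected counting measure of the gaps. Each $t\in(0,1)$ lies in exactly one gap and $t=1$ lies in none, so $m_a$ is admissible. The left endpoint $L_t$ of the gap containing $t$ satisfies
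\begin{equation}\label{E:Lt}
 \Prob(L_t\leq s)=\exp\Big(-\int_s^ta\Big),\qquad 0\leq s<t.
\end{equation}
Hence
\[
 X^{m_a}_t=W_t-\int W_s\,\Prob(L_t\in ds)=W_t-\int_0^tW_s\,a(s)\exp\Big(-\int_s^ta\Big)ds,\qquad t<1,
\]
and this is the solution of~\eqref{E:SDE}. In other words, $X$ is the average over $\Pi$ of the path $W$ reset to $0$ at the points of $\Pi$. Since $L_t\to1$ as $t\to1$, we also see that $X_t\to0=X_1^{m_a}$.

Let $\beta$ be the maximizer in the definition of $\kappa$, which is unique by Lemma~\ref{L:1} below, and set
\[
 q=\Phi(\beta)^2,\qquad t_k=1-q^k,\quad k\geq0.
\]
We say that a sequence $(a_n)$ in $\A$ \emph{concentrates on $(t_k)$} if
\begin{equation}\label{E:conc}
\begin{cases}
 \int_Ia_n\to0 & \text{for every compact interval $I\subset(t_{k-1},t_k)$, $k\geq1$,}\\[1mm]
 \int_Ia_n\to\infty & \text{for every open interval $I\subset(0,1)$ containing some $t_k$, $k\geq1$.}
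\end{cases}
\end{equation}
An example is $a_n(t)=n^2\sum_{k=1}^n\one_{\{|t-t_k|<1/n\}}+1/(n(1-t))$.

\begin{theorem}\label{T:1}
Let $\kappa$ be the constant defined in~\eqref{E:kappa}. Then
\begin{enumerate}
 \item $\E X^m_\tau\leq\kappa$ for every admissible $m$ and every stopping time $\tau\leq1$;
 \item $V(a_n)\to\kappa$ for every sequence $(a_n)$ in $\A$ that concentrates on $(t_k)$.
\end{enumerate}
In particular, $\sup_{a\in\A}V(a)=\kappa$.
\end{theorem}

\begin{corollary}\label{C:1}
Let $B$ be a standard Brownian motion and let $g:[0,\infty)\to[0,\infty)$ be nonincreasing and right-continuous. For every bounded stopping time $\sigma$,
\[
 \E\,g(\sigma)B_\sigma\leq\kappa\Big(\int_0^\infty g(u)^2\,du\Big)^{1/2}.
\]
No smaller constant works for all $g$ and $\sigma$.
\end{corollary}

\begin{remark}[Moving averages]
Let $K:[0,1]\to[0,1]$ be continuous, convex and nonincreasing. Then
\[
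 K(u)=K(1)+\int_{(0,1]}(z-u)^+\,\nu(dz),\qquad\text{where }\nu((u,1])=-K'(u+).
\]
Let $m$ give mass $K(1)$ to $(0,1]$ and, in addition, mass $dx\,\nu(dz)$ to $(x,x+z]\cap(0,1]$ for $-z<x<1$. Then $m\{l<s,\ t\leq r\}=K(t-s)$ for $0<s\leq t\leq1$, so $m$ is admissible. By the stochastic Fubini theorem,
\[
 X^m_t=K(1)W_t+\int_{(0,1]}\int_{t-z}^t(W_t-W_{x\vee0})\,dx\,\nu(dz)
\]
is a continuous version of $\int_0^tK(t-s)\,dW_s$. The optimal stopping value of every such moving average is therefore at most $\kappa$.
\end{remark}

We prove the theorem in the next three subsections and the corollary in the fourth.

\subsection{A single reset}

Let $Z$ be a standard normal variable and put
\[
 \delta(u)=\kappa-\E\max\big\{\sqrt u\,Z,\ \kappa\sqrt{1-u}\big\},\qquad 0\leq u\leq1.
\]

\begin{lemma}\label{L:1}
The maximum defining $\kappa$ is attained at exactly one point $\beta$. The function $\delta$ is continuous and nonnegative, it is positive on $(0,1]\setminus\{1-q\}$, and $\delta(u)/u\to\kappa/2$ as $u\searrow0$.
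\end{lemma}

\begin{proof}
The function $\varphi^2/(1-\Phi^2)$ is positive and tends to $0$ at $\pm\infty$, so it has a maximum. Consider
\[
 J(p)=\varphi(b)^2-\kappa^2(1-p^2),\qquad p=\Phi(b)\in(0,1).
\]
We have $J\leq0$, with equality exactly at the maximizers, and $J''(p)=2(b^2-1+\kappa^2)$. A zero of $J$ is a local maximum, so it lies in the interval where $b^2\leq1-\kappa^2$. There $J$ is strictly concave. Hence there is only one zero.

For $0<u\leq1$ let $b=\kappa\sqrt{(1-u)/u}$. By the Cauchy--Schwarz inequality and $J\leq0$,
\[
 \kappa-\delta(u)=\sqrt u\,\varphi(b)+\sqrt{1-u}\,\kappa\Phi(b)\leq\sqrt{\varphi(b)^2+\kappa^2\Phi(b)^2}\leq\kappa.
\]
Equality in the last step forces $b=\beta$, and equality in the step before then forces $\sqrt{1-u}=\Phi(\beta)$, that is, $u=1-q$. Finally,
\[
 \delta(u)=\kappa\big(1-\sqrt{1-u}\big)-\E\big(\sqrt u\,Z-\kappa\sqrt{1-u}\big)^+,
\]
and the last term is $o(u)$ as $u\searrow0$. Continuity is clear.
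\end{proof}

\subsection{The upper bound}

Fix a stopping time $\tau\leq1$ and set
\[
 \Psi(t)=\kappa\sqrt{1-t}\;\Prob(\tau>t).
\]
This function is nonincreasing and right-continuous. So there is a measure $\psi$ on $(0,1]$, of total mass $\Psi(0)\leq\kappa$, with $\psi((l,r])=\Psi(l)-\Psi(r)$.

Let $0\leq l<r\leq1$. Optional sampling gives $\E[W_r-W_\tau;\,l<\tau\leq r]=0$. Since $W_r-W_l$ is independent of $\{\tau>l\}$, we get
\begin{align*}
 \E[W_\tau-W_l;\,l<\tau\leq r]+\Psi(r)
 &=\E\big[(W_r-W_l)\one_{\{l<\tau\leq r\}}+\kappa\sqrt{1-r}\,\one_{\{\tau>r\}}\big]\\
 &\leq\Prob(\tau>l)\;\E\max\big\{W_r-W_l,\ \kappa\sqrt{1-r}\big\}\\
 &=\Psi(l)-\Prob(\tau>l)\sqrt{1-l}\;\delta\Big(\frac{r-l}{1-l}\Big).
\end{align*}
We subtract $\Psi(r)$ and integrate with respect to $m$. On the left we obtain $\E X^m_\tau$ by Fubini's theorem, which applies because $\int\one_{\{l<\tau\leq r\}}|W_\tau-W_l|\,dm\leq2W^*$. On the right, \eqref{E:adm} gives
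\[
 \int\psi((l,r])\,m(dl,dr)=\int m\{l<t\leq r\}\,\psi(dt)\leq\kappa.
\]
Therefore
\begin{equation}\label{E:deficit}
 \E X^m_\tau\leq\kappa-\int\Prob(\tau>l)\sqrt{1-l}\;\delta\Big(\frac{r-l}{1-l}\Big)\,m(dl,dr).
\end{equation}
As $\delta\geq0$, part~(i) follows.

\subsection{The lower bound}

Let $(a_n)$ satisfy~\eqref{E:conc}, and let $X^n$ be the solution of~\eqref{E:SDE} with rate $a_n$. For $t\in(t_{k-1},t_k)$, the law in~\eqref{E:Lt} converges weakly to the point mass at $t_{k-1}$. Thus $X^n_t\to W_t-W_{t_{k-1}}$ for every path, and also in $L^1$ because $|X^n_t|\leq2W^*$.

Choose $s_k\in(t_{k-1},t_k)$ for $1\leq k\leq N$. Let $\tau$ be the first $s_k$ for which
\[
 W_{s_k}-W_{t_{k-1}}>\beta\sqrt{s_k-t_{k-1}},
\]
and let $\tau=1$ if there is none. These increments are independent and $X_1^n=0$, so
\[
 \liminf_{n\to\infty}V(a_n)\geq\lim_{n\to\infty}\E X^n_\tau=\sum_{k=1}^N\Phi(\beta)^{k-1}\varphi(\beta)\sqrt{s_k-t_{k-1}}.
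\]
Let $s_k\nearrow t_k$ and then $N\to\infty$. Since $t_k-t_{k-1}=q^{k-1}(1-q)$, the sum tends to
\[
 \varphi(\beta)\sqrt{1-q}\,\sum_{k=1}^\infty q^{k-1}=\frac{\varphi(\beta)}{\sqrt{1-q}}=\kappa.
\]
Together with~(i), this proves~(ii). \qed

\subsection{Discounted Brownian motion}

We now prove Corollary~\ref{C:1}, and may assume $\int_0^\infty g^2=1$. Suppose first that $g$ is positive and locally absolutely continuous. Put
\begin{equation}\label{E:change}
 t(u)=\int_0^ug^2,\qquad W_{t(u)}=\int_0^ug\,dB,\qquad X_{t(u)}=g(u)B_u.
\end{equation}
Then $W$ is a Brownian motion in the time-changed filtration, and $X$ solves~\eqref{E:SDE} with $a(t(u))=-g'(u)/g(u)^3$. We have $\int_0^{t(u)}a=\log(g(0)/g(u))\to\infty$, so $a\in\A$ and Theorem~\ref{T:1} gives the inequality. For general $g$ we apply this to
\[
 g_n(u)=n\int_u^{u+1/n}g+\frac{e^{-u}}n.
\]
These functions converge to $g$ pointwise and boundedly, and $\|g_n\|_{L^2}\leq1+1/n$. The inequality follows by dominated convergence.

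Conversely, let $a\in\A$ and $A(t)=\int_0^ta$. Define $u(t)=\int_0^te^{2A}$ and $g(u(t))=e^{-A(t)}$, with $g=0$ on $[u(1),\infty)$ if $u(1)<\infty$. Then $\int_0^\infty g^2=1$, and~\eqref{E:change} for $u<u(1)$ produces the solution of~\eqref{E:SDE}. For $T<1$, the stopping time $\sigma=u(\tau\wedge T)$ is bounded and $\E\,g(\sigma)B_\sigma=\E X_{\tau\wedge T}$, which tends to $\E X_\tau$ as $T\nearrow1$. So every valid constant is at least $\sup_aV(a)=\kappa$. \qed

\section{Asymptotic behavior}\label{S:Asym}

The remainder term in~\eqref{E:deficit} shows that geometric resetting is the only way to approach the supremum.

\begin{theorem}\label{T:2}
A sequence $(a_n)$ in $\A$ satisfies $V(a_n)\to\kappa$ if and only if it concentrates on $(t_k)$. In particular, $V(a)<\kappa$ for every $a\in\A$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{T:1}(ii). For the other, let $X^n$ and $\Pi_n$ be the solution and the Poisson process belonging to $a_n$, and choose stopping times $\tau_n$ with $\E X^n_{\tau_n}\to\kappa$.

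Fix $T\in(0,1)$. The process $(T^{-1/2}X^n_{Tt})_{t\leq1}$ is again of the form~\eqref{E:Xm}: cut all intervals at $T$ and rescale. Hence $\E X^n_{\tau_n\wedge T}\leq\kappa\sqrt T$. Using $|X^n|\leq2W^*$ and $\E(W^*)^2\leq4$, we find
\[
 \E X^n_{\tau_n}\leq\kappa\sqrt T+8\sqrt{\Prob(\tau_n>T)}.
\]
It follows that $\liminf_n\Prob(\tau_n>T)>0$. Now~\eqref{E:deficit} and the definition of $m_{a_n}$ yield
\begin{equation}\label{E:gaps}
 \E\sum_{\substack{\text{gaps $(l,r]$ of }\Pi_n\\ l\leq T}}\delta\Big(\frac{r-l}{1-l}\Big)\longrightarrow0.
\end{equation}

We pass to the time scale $-\log(1-t)$. There $t_k$ becomes $k\lambda$, where $\lambda=-\log q$, and a gap of length $x$ contributes $\delta(1-e^{-x})$ to the sum. Fix an integer $N\geq1$ and $0<\varepsilon<\min\{\lambda,1\}$. Take $T=t_{N+1}$ and $\eta=\varepsilon/(2N+4)$. From now on we consider only gaps that start in $[0,(N+1)\lambda]$.

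Call a gap \emph{regular} if its length $x$ satisfies $|x-\lambda|\leq\eta$. By Lemma~\ref{L:1} there is a constant $c>0$ such that
\[
 \delta(1-e^{-x})\geq c\min\{x,1\}\qquad\text{whenever }x>0\text{ and }|x-\lambda|>\eta.
\]
By~\eqref{E:gaps} and Markov's inequality, with probability tending to $1$ the irregular gaps have total length less than $\eta$. Suppose that this is so.

There are at most $2N+3$ regular gaps, as each is longer than $\lambda/2$. An endpoint of a gap with exactly $j$ regular gaps to its left is therefore within $(j+1)\eta\leq\varepsilon$ of $j\lambda$. The last endpoint exceeds $(N+1)\lambda$, so it has $j>N$. From one endpoint to the next, $j$ increases by at most one. Consequently:
\begin{itemize}
 \item every point of $\Pi_n$ in $[0,(N+1)\lambda]$ is within $\varepsilon$ of a multiple of $\lambda$;
 \item each of $\lambda,\dots,N\lambda$ is within $\varepsilon$ of a point of $\Pi_n$.
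\end{itemize}
Since $N$ and $\varepsilon$ were arbitrary, we have shown that, in the original time scale,
\[
 \Prob(\Pi_n\cap I=\emptyset)=\exp\Big(-\int_Ia_n\Big)
\]
tends to $1$ for the first kind of interval in~\eqref{E:conc} and to $0$ for the second kind. This is~\eqref{E:conc}.

A constant sequence violates the second line of~\eqref{E:conc}, because its term is locally integrable. This gives the last claim.
\end{proof}

\section{Nonlinear drifts}\label{S:Nonlin}

By a \emph{restoring bridge} we mean a continuous adapted process $(X_t)_{t\in[0,1]}$ with $X_0=X_1=0$ and
\[
 dX_t=dW_t+b_t\,dt,\qquad b_tX_t\leq0,\qquad 0\leq t<1,
\]
where $b$ is progressively measurable and locally integrable on $[0,1)$. If $\ell$ is the last zero of $X$ in $[0,t]$, then
\begin{equation}\label{E:dom}
 |X_t|\leq|W_t-W_\ell|\leq2W^*.
\end{equation}
The first inequality also shows that $X_t\to0$ holds automatically when the zeros of $X$ accumulate at $1$.

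We write $V(X)=\sup_\tau\E X_\tau$, where $\tau\leq1$ runs through the stopping times of the natural filtration of $X$. We use the uncompleted filtration. Its usual augmentation gives the same value, by~\eqref{E:dom} and approximation of stopping times from above.

A restoring bridge is called \emph{self-similar} if
\[
 b_t=-\frac1{\sqrt{1-t}}\;h\Big(\frac{X_t}{\sqrt{1-t}}\Big)
\]
for a continuous odd function $h$ that is nonnegative on $[0,\infty)$. The choice $h(y)=\alpha y$ gives the $\alpha$-Brownian bridge.

A restoring bridge is called \emph{symmetric} if its law is unchanged when $X$ is replaced by $-X$ after any stopping time $\sigma$ with $X_\sigma=0$. This holds whenever $b_t$ is $-\sign(X_t)$ times a nonanticipating functional of $|X|$ and the equation has uniqueness in law, because the reflected process solves the same equation with the reflected Brownian motion. It thus holds for~\eqref{E:SDE}. By Girsanov's theorem and localization, it also holds when $b_t=b(t,X_t)$ with $b$ odd in the space variable and locally bounded on $[0,1)\times\R$.

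\begin{theorem}\label{T:3}
Let $\gamma=\sqrt{2\log2}$. The supremum of $V(X)$ equals
\begin{enumerate}
 \item $\displaystyle\kappa_0=\frac{\varphi(0)}{\varphi(1)+2\Phi(1)-1}$ over the self-similar restoring bridges;\smallskip
 \item $\displaystyle\kappa_1=\frac{\varphi(0)}{2\Phi(\gamma)-1}$ over the symmetric restoring bridges;\smallskip
 \item $\sqrt{2/\pi}$ over all restoring bridges.
\end{enumerate}
\end{theorem}

Part~(iii) is elementary and is stated for comparison. All three parts use the even convex function
\[
 G(y)=\E|y+Z|=2\varphi(y)+y(2\Phi(y)-1),\qquad G'(y)=2\Phi(y)-1.
\]
The function $U(t,x)=\E|x+\sqrt{1-t}\,Z|=\sqrt{1-t}\,G(x/\sqrt{1-t})$ solves $U_t+\frac12U_{xx}=0$, and $U_x$ is bounded and has the sign of $x$. By It\^o's formula and~\eqref{E:dom}, $U(t,X_t)$ is a supermartingale on $[0,1]$ for every restoring bridge.

\subsection{The self-similar case}

Consider the equation
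\begin{equation}\label{E:ODE}
 f''(y)+(y-2h(y))f'(y)=f(y).
\end{equation}
With $S(y)=\exp(-y^2/2+2\int_0^yh)$ it reads $(f'/S)'=f/S$. Let $f_1$ be its odd solution with $f_1'(0)=1$ and $f_2$ its even solution with $f_2(0)=1$. On $(0,\infty)$ both functions and their derivatives are positive, and
\[
 f_2f_1'-f_2'f_1=S,\qquad\Big(\frac{f_2'}{f_1'}\Big)'=\frac S{(f_1')^2},\qquad\Big(\frac{f_2}{f_1}\Big)'=-\frac S{f_1^2}.
\]
So the increasing function $f_2'/f_1'$ stays below the strictly decreasing function $f_2/f_1$. Its limit $\theta$ at infinity satisfies $f_2'/f_1'\leq\theta<f_2/f_1$ on $(0,\infty)$. Hence $f=f_2+\theta f_1$ is a positive nondecreasing solution of~\eqref{E:ODE} on $\R$, with $f(0)=1$.

By It\^o's formula, $\sqrt{1-t}\,f(X_t/\sqrt{1-t})$ is a positive local martingale on $[0,1)$. Since $X_1=0$, it follows as in~\cite{BL} that
\[
 V(X)\leq\sup_{c>0}\frac c{f(c)}.
\]
Fix $c>0$ and put $P=f_2(c)$ and $Q=S(c)/f_1'(c)$. Then
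\[
 f(c)\geq f_2(c)+\frac{f_2'(c)f_1(c)}{f_1'(c)}=2P-Q,
\]
so the upper bound will follow from
\begin{equation}\label{E:PQ}
 2P-Q\geq c/\kappa_0.
\end{equation}

The functions $f_2$ and $D=f_1'/S$ satisfy
\[
 f_2(c)=1+\iint_{0<x<y<c}\frac{S(y)}{S(x)}f_2(x)\,dx\,dy,\qquad
 D(c)=1+\iint_{0<x<y<c}\frac{S(x)}{S(y)}D(x)\,dx\,dy.
\]
Let $\mu$ be Lebesgue measure on the disjoint union of the simplices $\{0<x_1<y_1<\dots<x_n<y_n<c\}$, $n\geq0$, where $n=0$ contributes a point of mass $1$. Its total mass is $\cosh c$. Iterating the two equations gives
\begin{equation}\label{E:series}
 P=\int w\,d\mu,\qquad\frac1Q=\int\frac{d\mu}w,\qquad\text{where }w=\prod_{i=1}^n\frac{S(y_i)}{S(x_i)}.
\end{equation}
Let $w_0,P_0,Q_0$ be the same quantities for $h=0$. In that case $f_1(y)=y$ and $f_2=G/G(0)$, so $P_0=G(c)/G(0)$ and $Q_0=e^{-c^2/2}$. Since $h\geq0$ on $[0,c]$, we have $w\geq w_0\geq Q_0$. Therefore $P\geq P_0$ and
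\begin{equation}\label{E:compare}
 Q-Q_0=QQ_0\int\frac{w-w_0}{ww_0}\,d\mu\leq\frac Q{Q_0}(P-P_0).
\end{equation}
Moreover, the Cauchy--Schwarz inequality in~\eqref{E:series} gives
\begin{equation}\label{E:CS}
 P\geq Q\cosh^2c.
\end{equation}
We now distinguish three cases, noting that $1/\kappa_0<2.32$.

If $Q\leq2Q_0$, then~\eqref{E:compare} yields
\[
 2P-Q\geq2P_0-Q_0=\frac c{\varphi(0)}\Big(\frac{\varphi(c)}c+2\Phi(c)-1\Big)\geq\frac c{\kappa_0}.
\]
Indeed, the bracket has derivative $\varphi(c)(1-c^{-2})$ and is thus smallest at $c=1$.

If $Q>2Q_0$ and $c\leq2$, then~\eqref{E:CS} yields
\[
 2P-Q\geq Q\cosh2c\geq e^{2c-c^2/2}\geq e^c\geq ec>c/\kappa_0.
\]

If $c>2$, then~\eqref{E:CS} and $P\geq P_0\geq c\sqrt{\pi/2}$ yield
\[
 2P-Q\geq\Big(2-\frac1{\cosh^22}\Big)\sqrt{\frac\pi2}\;c>2.4\,c>c/\kappa_0.
\]
This proves~\eqref{E:PQ}.

For sharpness take $h(y)=n\sign(y)(|y|-1)^+$ with $n\geq1$. In the time scale $s=-\log(1-t)$, the process $Y=X/\sqrt{1-t}$ is a diffusion with unit variance and drift $y/2-h(y)$. It is recurrent, so the zeros of $X$ accumulate at $1$ and $X$ is a restoring bridge. Stop when $Y$ first reaches $1$. As $f$ is bounded on $(-\infty,1]$, optional sampling shows that the expected gain is $1/f(1)$. On $[0,1]$ the functions $f_1,f_2$ are those for $h=0$, and $D\geq1$ everywhere. Hence
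\[
 0\leq\theta-\frac{G'(1)}{G(0)}=\int_1^\infty\frac{dy}{S(y)D(y)^2}\leq\int_1^\infty e^{y^2/2-n(y-1)^2}dy\longrightarrow0
\]
as $n\to\infty$. Thus $f(1)\to(G(1)+G'(1))/G(0)=1/\kappa_0$, and~(i) is proved.

\subsection{The symmetric case}

Set $\widehat U=\kappa_1U/G(0)$ and $H(t)=\widehat U(t,0)=\kappa_1\sqrt{1-t}$. The choice of $\gamma$ gives $2\varphi(\gamma)=G(0)/2$, and $\kappa_1=G(0)/(2G'(\gamma))$. The tangents to $G$ at $\pm\gamma$ show that $G(y)\geq G(0)/2+G'(\gamma)|y|$. In other words,
\begin{equation}\label{E:tangent}
 |x|+H(t)\leq2\widehat U(t,x).
\end{equation}

Let $X$ be symmetric, and regard stopping times as functions of the path of $X$. Fix $\varepsilon>0$ and a stopping time $\tau$. Replacing $\tau$ by $1$ on $\{X_\tau<\varepsilon\}$ costs at most $\varepsilon$, so we assume that $X_\tau\geq\varepsilon$ on $\{\tau<1\}$. Put $\sigma_0=0$. For $j\geq1$, wait after $\sigma_{j-1}$ until $|X|$ reaches $\varepsilon$, and let $\sigma_j$ be the next zero of $X$. If $|X|$ does not reach $\varepsilon$ again, let $\sigma_j=1$. By continuity, $\sigma_j=1$ for all large $j$. We claim that
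\begin{equation}\label{E:step}
 \E[X_\tau;\,\sigma_{j-1}\leq\tau<\sigma_j]+\E[H(\sigma_j);\,\tau\geq\sigma_j]\leq\E[H(\sigma_{j-1});\,\tau\geq\sigma_{j-1}].
\end{equation}

Write the left side as $\E\xi$, where
\[
 \xi=X_\tau\one_{\{\sigma_{j-1}\leq\tau<\sigma_j\}}+H(\sigma_j)\one_{\{\tau\geq\sigma_j\}}.
\]
Let $R$ reflect the path after $\sigma_{j-1}$. This map preserves the law of $X$, the times $\sigma_i$, and the event $C=\{\tau\geq\sigma_{j-1}\}$. It is nonanticipating, so $\tau'=\tau\circ R$ is a stopping time. Put $\rho=(\tau\wedge\tau'\wedge\sigma_j)\vee\sigma_{j-1}$.

On $[\sigma_{j-1},\sigma_j)$ the path cannot reach both $\varepsilon$ and $-\varepsilon$. Hence at most one of $\tau$ and $\tau'$ lies in this interval. On $C\cap\{\rho<\sigma_j\}$ exactly one does, and~\eqref{E:tangent} gives
\[
 \xi+\xi\circ R=|X_\rho|+H(\sigma_j)\leq|X_\rho|+H(\rho)\leq2\widehat U(\rho,X_\rho).
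\]
On $C\cap\{\rho=\sigma_j\}$ we have $\xi+\xi\circ R=2H(\sigma_j)=2\widehat U(\rho,X_\rho)$, and outside $C$ both terms vanish. By symmetry and the supermartingale property,
\[
 \E\xi=\tfrac12\E[\xi+\xi\circ R]\leq\E[\widehat U(\rho,X_\rho);\,C]\leq\E[H(\sigma_{j-1});\,C].
\]
This is~\eqref{E:step}. Summing over $j$ gives $\E X_\tau\leq H(0)=\kappa_1$. Since $\varepsilon$ was arbitrary, $V(X)\leq\kappa_1$.

For sharpness, fix $\alpha>1/2$ and let $X$ alternate between two phases. In a free phase the drift is $0$, and the phase ends when $|X_t|=\gamma\sqrt{1-t}$. In the following return phase the drift is $-\alpha X_t/(1-t)$, and the phase ends when $X_t=0$.

A free phase ends before time $1$, since a free path is almost surely nonzero at time $1$. During a return phase, $X/\sqrt{1-t}$ is an Ornstein--Uhlenbeck process with rate $\alpha-1/2$ in the time scale $-\log(1-t)$. It reaches $0$ after a finite time $\zeta_\alpha$, and $\zeta_\alpha\to0$ in probability as $\alpha\to\infty$. In this time scale the cycles are independent and identically distributed. So they accumulate exactly at $t=1$, and $X$ is a restoring bridge. It is symmetric, because the phase is determined by $|X|$ and the construction is pathwise unique.

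We stop the first time that a free phase ends with $X>0$. If $\rho$ is the end of the first free phase, optional sampling for the martingale $U(t,W_t)$ gives
\[
 u:=\E\sqrt{1-\rho}=G(0)/G(\gamma).
\]
The sign of $X_\rho$ is uniform and independent of $\rho$. With $d_\alpha=\E e^{-\zeta_\alpha/2}$, scaling shows that the expected gain $v$ satisfies $v=\frac u2(\gamma+d_\alpha v)$. As $\alpha\to\infty$ we have $d_\alpha\to1$, and so
\[
 v=\frac{\gamma u}{2-ud_\alpha}\longrightarrow\frac{\gamma G(0)}{2G(\gamma)-G(0)}=\frac{G(0)}{2G'(\gamma)}=\kappa_1.
\]
This proves~(ii).

\subsection{The general case}

Since $x\leq U(t,x)$, every restoring bridge has $V(X)\leq U(0,0)=\sqrt{2/\pi}$. Conversely, use the drift $n\max\{-X_t,0\}$ up to a time $T<1$ and the drift $-X_t/(1-t)$ afterwards. This is the classical penalization of reflected Brownian motion, so $X_T\to W_T-\min_{t\leq T}W_t$ as $n\to\infty$. By~\eqref{E:dom}, $\E X_T\to\sqrt{2T/\pi}$. Letting $T\nearrow1$ completes the proof of Theorem~\ref{T:3}. \qed

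\section{Numerical results and discussion}

The maximizer $\beta$ solves $\beta(1-\Phi(\beta)^2)=\varphi(\beta)\Phi(\beta)$, which gives
\[
 \beta\approx0.4406,\qquad q\approx0.4492,\qquad\kappa\approx0.4878.
\]
The first reset times are $t_1\approx0.551$, $t_2\approx0.798$ and $t_3\approx0.909$. The limit of the rules used in Section~\ref{S:Sol} looks at the process just before each $t_k$ and stops if it exceeds $\beta\sqrt{t_k-t_{k-1}}=\kappa\sqrt{1-t_k}$. Each look succeeds with probability $1-\Phi(\beta)\approx0.33$. Table~\ref{Tab:1} compares the constants.

\begin{table}[ht]
\caption{Optimal stopping values on $[0,1]$.}\label{Tab:1}
\begin{tabular}{lll}
\hline
Drift & Value & Source\\
\hline
Brownian bridge & $0.3691$ & \cite{She,EW}\\
$\alpha$-Brownian bridge, limit $\alpha\searrow0$ & $0.3989$ & \cite{Gor}\\
Supremum over odd self-similar restoring drifts & $0.4314$ & Theorem~\ref{T:3}(i)\\
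Supremum over deterministic rates $a\in\A$ & $0.4878$ & Theorem~\ref{T:1}\\
Supremum over symmetric restoring drifts & $0.5243$ & Theorem~\ref{T:3}(ii)\\
Supremum over all restoring drifts & $0.7979$ & Theorem~\ref{T:3}(iii)\\
\hline
\end{tabular}
\end{table}

The limit $\alpha\searrow0$ studied in~\cite{Gor} amounts to a single reset at time $1$. A complete reset at a known time separates the two effects of the drift: the stopper can sell a high value just before it, and a low value is wiped out by it. Theorems~\ref{T:1} and~\ref{T:2} show that repeating this at the times $t_k$ gains another $22$ percent, and that no deterministic rate does better. The problem is invariant under every rescaling of the remaining time, while the pattern $(t_k)$ is invariant only under rescaling by powers of $q$. By Theorem~\ref{T:3}(i), keeping the full invariance has a cost even when nonlinear odd drifts are allowed.

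One natural constant is not determined here. For restoring bridges with a locally bounded Markov drift $b(t,x)$ that is odd in $x$, our results place the supremum of the value in $[\kappa,\kappa_1]$. The drifts that approach $\kappa_1$ in Section~\ref{S:Nonlin} remember the current phase, so they do not belong to this class. We do not know whether a nonlinear Markov drift of this kind can exceed $\kappa$.

\begin{thebibliography}{99}

\bibitem{AL} M. Avellaneda and M. D. Lipkin, A market-induced mechanism for stock pinning, \emph{Quant. Finance} 3 (2003), 417--425.

\bibitem{ADG} A. Azze, B. D'Auria and E. Garc\'ia-Portugu\'es, Optimal stopping of Gauss--Markov bridges, \emph{Adv. in Appl. Probab.} 57 (2025).

\bibitem{BL} M. Beibel and H. R. Lerche, A new look at optimal stopping problems related to mathematical finance, \emph{Statist. Sinica} 7 (1997), 93--108.

\bibitem{BGK} V. E. Bene\v{s}, G. Gaitsgori and I. Karatzas, Drift control with discretionary stopping for a diffusion, arXiv:2401.10043.

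\bibitem{DF} B. D'Auria and A. Ferriero, Optimal stopping times for a class of It\^o diffusion bridges, arXiv:1909.02916.

\bibitem{DS} L. E. Dubins and G. Schwarz, A sharp inequality for sub-martingales and stopping-times, \emph{Ast\'erisque} 157--158 (1988), 129--145.

\bibitem{EV} E. Ekstr\"om and J. Vaicenavicius, Optimal stopping of a Brownian bridge with an unknown pinning point, arXiv:1705.00369.

\bibitem{EW} E. Ekstr\"om and H. Wanntorp, Optimal stopping of a Brownian bridge, \emph{J. Appl. Probab.} 46 (2009), 170--180.

\bibitem{EM} M. R. Evans and S. N. Majumdar, Diffusion with stochastic resetting, \emph{Phys. Rev. Lett.} 106 (2011), 160601.

\bibitem{Glo} K. Glover, Optimally stopping a Brownian bridge with an unknown pinning time: a Bayesian approach, arXiv:1902.10261.

\bibitem{Gor} M. G\"orgens, Optimal stopping of an $\alpha$-Brownian bridge, arXiv:1409.5285.

\bibitem{HL} D. Hobson and J. Liu, Optimal stopping of a Brownian excursion and an $\alpha$-dimensional Bessel bridge, arXiv:2504.19741.

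\bibitem{KK} D. P. Kennedy and R. P. Kertz, A prophet inequality for independent random variables with finite variances, \emph{J. Appl. Probab.} 34 (1997), 945--958.

\bibitem{Pol} G. P\'olya, Remarks on characteristic functions, \emph{Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability}, University of California Press, 1949, 115--123.

\bibitem{She} L. A. Shepp, Explicit solutions to some problems of optimal stopping, \emph{Ann. Math. Statist.} 40 (1969), 993--1010.

\end{thebibliography}

\end{document}
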